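# Shortest Paths with Nondegenerate Polynomial Utilities: an FPTAS with SETH-Optimal Dependence on ε

Claude

*Autonomous unpublished manuscript*

## Abstract

We study paths that minimize a non-linear utility of $d$ additive attributes, possibly subject to budgets on $k$ further attributes, where $d$ and $k$ are fixed and all costs are positive. The FPTAS of Tsaggouris and Zaroliagis solves such problems through an approximate Pareto curve, in time proportional to $\varepsilon^{-(d-1+k)}$. For polynomial utilities of bounded degree with non-negative coefficients (fractional powers allowed), we give a deterministic FPTAS that lowers the exponent to $(d-1)/2+k$. Without budgets, it takes time $\tilde O(m\min\{1/\varepsilon,\sqrt{n/\varepsilon}\}^{d-1})$ on a digraph with $n$ nodes and $m$ edges. One execution serves all targets and all such utilities.

Under the Strong Exponential Time Hypothesis (SETH), we prove that the exponent $(d-1)/2+k$ is optimal, whatever polynomial in the input size is allowed. This holds for *each* fixed utility of the above kind that has rational coefficients and powers and is nondegenerate, meaning that some level surface has non-zero Gaussian curvature at some point. The surface may be convex, concave or saddle-shaped.

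## 1 Introduction

The edges of a network usually carry several attributes, such as time, toll and risk. Tsaggouris and Zaroliagis [18] treat three ways of choosing a path in this setting: approximating the Pareto curve, optimizing one attribute under budgets on the others, and minimizing a non-linear utility of all attributes. The last is the *non-additive shortest path* problem (NASP), the basic subproblem of traffic equilibrium models with non-linear valuations [10].

In [18], all three problems are solved by one algorithm. With $d$ attributes, its running time is proportional to $\varepsilon^{-(d-1)}$. For the Pareto curve, the size of the output forces this factor. The other two problems ask for a single path, so it is natural to ask whether finding one good path is as expensive as describing the whole trade-off. Under SETH, we show that it is for budgets, and that for nondegenerate polynomial utilities the right exponent is exactly half as large.

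### 1.1 Non-Additive Shortest Paths

The general approximation schemes for NASP [2, 13, 18] search an approximate Pareto set in the sense of Papadimitriou and Yannakakis [16], and so inherit its size. Recently, Ashvinkumar [4] obtained time $\tilde O(m/\varepsilon^{4d+1})$ for constrained paths with $d$ attributes, all of them approximated. This is near-linear in the graph but has a larger exponent of $1/\varepsilon$. Throughout, $\tilde O$ hides powers of $\log(nC^{max})$, where $C^{max}$ is the largest ratio between two edge costs in one attribute.

More is known for quasi-concave utilities, whose optimum lies on the convex hull of the Pareto set. The hull can be approximated using weighted sums [8], at the rate $\varepsilon^{-1/2}$ in the plane [17]. With two attributes, it can also be enumerated in quasi-polynomial time [15]. These methods do not apply to a utility as simple as $x_1^2+x_2$, whose optimum need not minimize any weighted sum. On the negative side, the SETH lower bound for Subset Sum of Abboud, Bringmann, Hermelin and Shabtay [1] shows that exponent 1 is optimal for a linear objective with one budget.

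Our main result has two parts. Call a sum of monomials with non-negative coefficients and non-negative real powers a *posynomial*.

* **Upper bound (Theorem 1).** For posynomials of bounded degree in $d$ attributes, with $k$ budgets, there is an FPTAS with running time
$$\tilde O\Big(m\cdot\min\{1/\varepsilon,\sqrt{n/\varepsilon}\}^{d-1}\,(n/\varepsilon)^k\Big).$$
If $k\ge1$, one budget is met exactly and the others within a factor $1+\varepsilon$.
* **Lower bound (Theorem 2).** Fix a non-constant posynomial with rational coefficients and powers, and suppose that a level surface has $r$ non-zero principal curvatures at some point. Under SETH, no FPTAS has an exponent of $1/\varepsilon$ smaller than $r/2+k$.

The exponents agree in the nondegenerate case $r=d-1$. This includes the power sums $\sum_i x_i^q$ with rational $q>1$, the product $x_1\cdots x_d$, the mean-risk objective $x_1+\sqrt{x_2}$, and $x_1x_2+x_3^2$, whose level surfaces are saddles. For degenerate utilities a gap remains. We also do not claim that the dependence on $n$ is optimal. Table 1 lists the main special cases.

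| Problem ($d$ attributes in total) | Time in [18] | This work | Optimal exponent under SETH |
|---|---|---|---|
| Posynomial utility | $nm(n/\varepsilon)^{d-1}$ | $m\min\{1/\varepsilon,\sqrt{n/\varepsilon}\}^{d-1}$ | $(d-1)/2$, for each rational nondegenerate utility |
| Full utility class of [18] | $nm(n/\varepsilon)^{d-1}$ | $m(n/\varepsilon)^{d/2}$ | $d/2$, for the hardest utility |
| Linear objective, $d-1$ budgets | $nm(n/\varepsilon)^{d-1}$ | $m(n/\varepsilon)^{d-1}$ (known, see [19]) | $d-1$ |

Table 1: Running times for bounded degree, up to logarithmic factors, and exponents of $1/\varepsilon$.

Like the algorithm of [18], ours extends labels along edges and merges them in arrays. However, a label is indexed by a grid point that travels with it, called its *anchor*, and labels with the same anchor are compared by a quadratic key. Rounding an anchor by $h$ then costs $O(h^2)$, whereas rounding a cost by $h$ costs $O(h)$.

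Several ingredients have precedents. The rate $\varepsilon^{-(d-1)/2}$ is that of convex approximation [5, 9]. Keeping a nearest point for each point of a net is a standard coreset construction [7], and paraboloids represent value functions in max-plus methods for optimal control [3]. The variance estimate behind the term $1/\varepsilon$ is akin to the random clocks of [4].

The lower bound treats the two signs of curvature differently. Convex directions and budgets act as checksums, following [1]. Concave directions let distant parts of a path read the same number, namely the slope of the level surface at the total cost of the path. Our reading gadget is a closed-form variant of the parametric shortest path constructions of Carstensen [6] and Mulmuley and Shah [14], as presented by Gajjar and Radhakrishnan [11].

That gadget produces points on a parabola. A parabola stays within $\varepsilon$ of a general curve only over a length of about $\varepsilon^{1/3}$, which would give exponent $1/6$ per direction. The step that yields $1/2$ is Lemma 7, which bends the parabola onto the actual surface.

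### 1.2 Applications

**Utilities with one arbitrary attribute.** The class in [18] lets the coefficients of the posynomial be arbitrary non-negative, non-decreasing functions of the last attribute. We lower its exponent from $d-1$ to $d/2$, which is optimal under SETH (Section 5.1).

**Multiple constrained optimal paths.** Under SETH, the exponent $d-1$ of [18] cannot be improved, even if every budget may be exceeded by a factor $1+\varepsilon$ (Section 5.2).

**QoS-aware multicommodity flow.** If the consumption and the reciprocal of the profit are posynomials of bounded degree, the path oracle of [18] can be implemented in near-linear time (Section 5.3).

## 2 Preliminaries

Fix $d\ge1$ and $k\ge0$, and let $0<\varepsilon\le1$. We are given a digraph $G=(V,E)$, possibly with parallel edges, and costs $\mathbf c:E\to\mathbb R_{>0}^{d+k}$. The cost of a walk is the sum of the costs of its edges. Let $C_i$ be the ratio of the largest to the smallest edge cost in attribute $i$. A *utility* is a non-decreasing function $U:\mathbb R_{>0}^d\to\mathbb R_{\ge0}$, and $U(P)$ stands for $U(c_1(P),\dots,c_d(P))$. We write $|\cdot|$ for the Euclidean norm and $x_+$ for $\max\{x,0\}$.

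An instance $I$ of $\mathrm{NASP}(U,k)$ also specifies nodes $s\ne t$ and budgets $b_1,\dots,b_k$. An $s$-$t$ path $P$ is *feasible* if $c_{d+j}(P)\le b_j$ for all $j$. An *$\varepsilon$-solution* is an $s$-$t$ path $Q$ such that $c_{d+j}(Q)\le(1+\varepsilon)b_j$ for all $j$, and $U(Q)\le(1+\varepsilon)U(P)$ for all feasible $P$. An algorithm must return one whenever a feasible path exists. The *accuracy exponent* of the problem is the infimum of the numbers $\alpha\ge0$ for which this can be done in time $|I|^{O(1)}\varepsilon^{-\alpha}$.

Our algorithm uses only the following property. A utility has *order* $\Delta\ge1$ if for every $\mathbf x$ there are $w_1,\dots,w_d\ge0$ with $\sum_iw_i\le1$ such that
$$U(\mathbf y)\le U(\mathbf x)\Big(1+\sum_{i=1}^dw_i\big((y_i/x_i)^\Delta-1\big)\Big)\quad\text{for all }\mathbf y.\tag{1}$$

**Lemma 1** *Every posynomial of total degree at most $\Delta$ has order $\Delta$.*

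*Proof.* For a monomial $\prod_ix_i^{\beta_i}$, inequality (1) with $w_i=\beta_i/\Delta$ is the weighted AM-GM inequality. For a sum, average the vectors $\mathbf w$ of its terms, weighting each by the value of the term at $\mathbf x$. ∎

A posynomial is *rational* if its coefficients and powers are. The gradient of a non-constant posynomial does not vanish on $\mathbb R^d_{>0}$. Its *curvature rank* $r(U)$ is the maximum, over $\mathbf x>0$, of the rank of the quadratic form $\nabla^2U(\mathbf x)$ on the hyperplane orthogonal to $\nabla U(\mathbf x)$. We call $U$ *nondegenerate* if $r(U)=d-1$.

SETH [12] asserts that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

As in [18], explicit running times count arithmetic operations and evaluations of $U$. For rational inputs and rational posynomials, each can be carried out to sufficient precision in time polynomial in $|I|$ and $\log(1/\varepsilon)$. The accuracy exponent is therefore unaffected by this convention.

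## 3 Single-Source Non-Additive Shortest Paths

Given $s$, $\varepsilon$ and a constant $\Delta$, we compute for each node a set of walks that serves all utilities of order $\Delta$. Walks are stored through predecessor pointers. Cycles can be deleted from a reported walk without increasing any cost.

### 3.1 The algorithm

Put
$$A=3\Delta d^2,\qquad L=6dA^2,\qquad\eta=\frac{\varepsilon}{2\Delta},\qquad\theta=\frac{\eta}{2n}.$$
Let $h$ be the largest integer power of two with
$$2dL\min\{nh^2,3h\}\le\eta/2.\tag{2}$$
Then $h\le1$ and $1/h=O(\min\{1/\varepsilon,\sqrt{n/\varepsilon}\})$.

The algorithm consists of independent *runs*. A run divides each attribute $i$ by $2^{j_i}\min_ec_i(e)$, for some integer $0\le j_i\le\log_2(nC_i)$. It also selects one of the first $d$ attributes as the *pivot*. We perform one run for each combination of these choices. For every non-empty simple path $P$, some scaling puts $\mathbf c(P)$ in $[1,2]^{d+k}$.

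Within a run, $\mathbf c$ denotes the scaled costs, the pivot is renamed attribute $d$, and $\bar{\mathbf c}=(c_1,\dots,c_{d-1})$. A *label* is a pair $(Q,\mathbf a)$, where $Q$ is a walk from $s$ and the anchor $\mathbf a$ lies in $(h\mathbb Z)^{d-1}$. Its key is
$$\mathrm{key}(Q,\mathbf a)=c_d(Q)+L\sum_{i<d}\big(c_i(Q)-a_i\big)_+^2.$$

Consider the $k+1$ numbers $\mathrm{key}(Q,\mathbf a),c_{d+1}(Q),\dots,c_{d+k}(Q)$. The last is the *score* of the label, so for $k=0$ the score is the key. The other $k$ are its *bucketed values*. The *position* of the label consists of $\mathbf a$, followed by $\lfloor x/\theta\rfloor$ for each bucketed value $x$.

A label is *admissible* if $\mathbf a\in[-2,3]^{d-1}$ and its bucketed values are at most 4. Admissible labels have $S=O(h^{-(d-1)}\theta^{-k})$ possible positions. Each node $v$ has an array $\Pi_v$ with one cell per position.

A *rounding* of a vector moves each coordinate to the nearest multiple of $h$ above or below it, and leaves multiples of $h$ unchanged. A run is shown in Figure 1.

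```
Run(G, s, c) {
  forall anchors a in [-2,3]^(d-1): Offer(s, (empty walk, a));
  forall positions p, in lexicographic order {
    while some non-empty cell Π_u[p] is unscanned {
      pick such a cell of minimum score and mark it scanned;
      let (Q, a) be its label;
      forall e = (u,v) ∈ E and all roundings a' of a + c̄(e):
        Offer(v, (Qe, a'));
    }
  }
}

Offer(v, label) {
  if label is not admissible: return;
  p = position of label;
  if Π_v[p] is empty or has a larger score: Π_v[p] = label;
}
```

Figure 1: One run of the algorithm.

### 3.2 Analysis

We begin with the time of a run.

**Lemma 2** *A run takes time $O(S(m+n\log n))$. Every label present at its end has been scanned.*

*Proof.* An extension does not decrease any coordinate of the anchor. If it leaves the anchor unchanged, it does not decrease the key or any cost. The offered label therefore has either a lexicographically later position, or the same position and a score at least as large. Hence a scanned cell never changes, and every non-empty cell is eventually scanned. Each position is processed like an execution of Dijkstra's algorithm, with at most $2^{d-1}$ offers per edge. ∎

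The next lemma says that every path is matched by a stored walk lying almost below a paraboloid through its cost vector. The slope $\boldsymbol\lambda$ of the paraboloid appears only in the analysis.

**Lemma 3** *Let $P$ be a simple $s$-$v$ path with $\mathbf c(P)\in[1,2]^{d+k}$, and let $\boldsymbol\lambda\in[0,1]^{d-1}$. At the end of the run, $\Pi_v$ contains a walk $Q$ with the following properties.*

*(i) For some $\boldsymbol\delta\ge\bar{\mathbf c}(Q)-\bar{\mathbf c}(P)$, we have $c_d(Q)-c_d(P)+\boldsymbol\lambda\cdot\boldsymbol\delta+\frac L2|\boldsymbol\delta|^2\le\eta$.*

*(ii) $c_i(Q)\le c_i(P)+\eta$ for $d<i<d+k$. If $k\ge1$, then $c_{d+k}(Q)\le c_{d+k}(P)$.*

*Proof.* Let $P=(e_1,\dots,e_\ell)$, where $\ell<n$. Let $P_j$ be its prefix with $j$ edges, ending at $v_j$. Put $\mathbf u=\boldsymbol\lambda/(2L)$. For a walk $Q$ and any real vector $\mathbf a$, write $\boldsymbol\beta=\mathbf a-\bar{\mathbf c}(P_j)+\mathbf u$ and define
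$$\Phi_j(Q,\mathbf a)=\mathrm{key}(Q,\mathbf a)-c_d(P_j)-L|\mathbf u|^2+\boldsymbol\lambda\cdot\boldsymbol\beta+L|\boldsymbol\beta|^2.\tag{3}$$
Let $\boldsymbol\delta=\max\{\bar{\mathbf c}(Q),\mathbf a\}-\bar{\mathbf c}(P_j)$, where the maximum is coordinatewise. Then $\mathrm{key}(Q,\mathbf a)=c_d(Q)+L|\mathbf u+\boldsymbol\delta-\boldsymbol\beta|^2$. Expanding the square gives
$$\Phi_j(Q,\mathbf a)=c_d(Q)-c_d(P_j)+\boldsymbol\lambda\cdot\boldsymbol\delta+L|\boldsymbol\delta-\boldsymbol\beta|^2+L|\boldsymbol\beta|^2.\tag{4}$$
We use three properties of this potential.

*Extension preserves it.* By (3),
$$\Phi_j(Qe_j,\mathbf a+\bar{\mathbf c}(e_j))=\Phi_{j-1}(Q,\mathbf a).$$
Moreover, $\Phi_0=0$ for the empty walk with $\mathbf a=-\mathbf u$.

*Some rounding increases it only slightly.* By (3), $\Phi_j(Q,\mathbf a)-2L|\mathbf a|^2$ is concave in $\mathbf a$. Round each coordinate at random so that its mean is preserved. By Jensen's inequality, the expected increase of $\Phi_j$ is at most $2L$ times the sum of the variances.

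If $a_i\in h\mathbb Z$, rounding $a_i+c_i(e_j)$ has variance $x(h-x)$, where $x=c_i(e_j)\bmod h$. So some rounding increases the potential by at most
$$\kappa_j=2L\sum_{i<d}\min\{h^2,\,h\,c_i(e_j)\}.$$
Likewise, some rounding of $-\mathbf u$ increases $\Phi_0$ by at most $\kappa_0=2dLh^2$. Since $c_i(P)\le2$ and $h\le1$, inequality (2) gives $\sum_{j=0}^\ell\kappa_j\le\eta/2$.

*A small potential bounds the anchor and the key.* Suppose $\Phi_j(Q,\mathbf a)\le1$. All entries of $\boldsymbol\delta$, as well as $c_d(Q)-c_d(P_j)$, are at least $-2$. Thus (4) gives $L|\boldsymbol\beta|^2\le1+2d\le L$, and so $\mathbf a\in[-2,3]^{d-1}$. Since $\boldsymbol\lambda\cdot\boldsymbol\beta+L|\boldsymbol\beta|^2\ge-L|\mathbf u|^2$, equation (3) gives $\mathrm{key}(Q,\mathbf a)\le3+2L|\mathbf u|^2\le4$.

We now show by induction on $j$ that the final array $\Pi_{v_j}$ contains a label $(Q_j,\mathbf a_j)$ with
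$$\Phi_j(Q_j,\mathbf a_j)\le\sum_{l=0}^j(\kappa_l+\theta),\qquad c_i(Q_j)\le c_i(P_j)+(j+1)\theta\quad(d<i<d+k),$$
and with $c_{d+k}(Q_j)\le c_{d+k}(P_j)$ if $k\ge1$.

For $j=0$, take as a candidate the empty walk with a good rounding of $-\mathbf u$. For $j\ge1$, take $Q_{j-1}e_j$ with a good rounding of $\mathbf a_{j-1}+\bar{\mathbf c}(e_j)$. The candidate has potential at most $\eta\le1$, and its bucketed costs are at most 3, so it is admissible. It was offered to $v_j$, either initially or by Lemma 2.

Let $(Q_j,\mathbf a_j)$ be the final label at the candidate's position. It has the same anchor and no larger score, and its bucketed values are larger by at most $\theta$. In particular, its key is larger by at most $\theta$. By (3), so is its potential. This completes the induction.

Take $Q=Q_\ell$. Part (ii) follows from $n\theta=\eta/2$. Part (i) follows from $\Phi_\ell\le\eta$, equation (4), and $|\boldsymbol\delta-\boldsymbol\beta|^2+|\boldsymbol\beta|^2\ge|\boldsymbol\delta|^2/2$. ∎

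Choosing $\boldsymbol\lambda$ to match the utility gives the main result of this section.

**Theorem 1** *Fix $d\ge1$, $k\ge0$ and $\Delta\ge1$. Given a digraph with positive costs, a source $s$ and $0<\varepsilon\le1$, one can compute sets $\Pi_v$ of $s$-$v$ walks, for all $v\ne s$, in deterministic time*
$$O\Big((m+n\log n)\,\min\{1/\varepsilon,\sqrt{n/\varepsilon}\}^{d-1}\,(n/\varepsilon)^k\prod_{i=1}^{d+k}\log(nC_i)\Big),$$
*so that the following holds. For every $s$-$v$ path $P$ and every utility $U$ of order $\Delta$, some $Q\in\Pi_v$ satisfies $U(Q)\le(1+\varepsilon)U(P)$ and $c_i(Q)\le(1+\varepsilon)c_i(P)$ for all $i>d$. If $k\ge1$, it also satisfies $c_{d+k}(Q)\le c_{d+k}(P)$.*

*Proof.* Let $\Pi_v$ collect the walks stored at $v$ in all runs. The time bound follows from Lemma 2.

Given $P$ and $U$, choose a scaling with $\mathbf c(P)\in[1,2]^{d+k}$. Property (1) is invariant under scaling. Let $x_i=c_i(P)$ for $i\le d$, and take $\mathbf w$ from (1). Choose as the pivot an index maximizing $w_i/x_i$. Put $\kappa=w_d/x_d\le1$, and choose $\boldsymbol\lambda\in[0,1]^{d-1}$ with $w_i/x_i=\kappa\lambda_i$. Let $Q$ and $\boldsymbol\delta$ be given by Lemma 3. Part (ii) settles the attributes $i>d$.

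All entries of $\boldsymbol\delta$, as well as $c_d(Q)-x_d$, are at least $-2$. Part (i) therefore gives $\frac L2|\boldsymbol\delta|^2\le3d$, that is, $|\boldsymbol\delta|\le1/A$. Define the additional number
$$\delta_d=\eta-\boldsymbol\lambda\cdot\boldsymbol\delta-A|\boldsymbol\delta|^2.$$
Since $A\le L/2$, part (i) implies $c_i(Q)\le x_i+\delta_i$ for all $i\le d$. Also $|\delta_d|\le\eta+d|\boldsymbol\delta|$, so $|\delta_i|\le1/\Delta$ for all $i\le d$.

Using $x_i\ge1$ and $e^y\le1+y+y^2$ for $y\le1$, we obtain
$$(c_i(Q)/x_i)^\Delta-1\le\frac{\Delta}{x_i}\big(\delta_i+\Delta\delta_i^2\big).$$
Consequently,
$$\begin{aligned}\sum_{i\le d}w_i\big((c_i(Q)/x_i)^\Delta-1\big)&\le\Delta\kappa\big(\boldsymbol\lambda\cdot\boldsymbol\delta+\delta_d+\Delta|\boldsymbol\delta|^2+\Delta\delta_d^2\big)\\&\le\Delta\kappa\big(\eta-A|\boldsymbol\delta|^2+\Delta(1+2d^2)|\boldsymbol\delta|^2+2\Delta\eta^2\big)\\&\le2\Delta\eta=\varepsilon.\end{aligned}$$
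By (1), $U(Q)\le(1+\varepsilon)U(P)$. ∎

Among the walks of $\Pi_t$ that meet the last budget exactly and the others within $1+\varepsilon$, we select one of least utility. This gives the following.

**Corollary 1** *For a posynomial $U$ of bounded degree, an $\varepsilon$-solution of $\mathrm{NASP}(U,k)$ can be found within the time bound of Theorem 1. If $k\ge1$, it meets the last budget exactly.*

## 4 The Lower Bound

Fix a non-constant rational posynomial $U$ of curvature rank $r$, and assume that $R=r+2k\ge1$. We encode a formula with about $\frac R2\log_2(1/\varepsilon)$ variables in a graph whose size is an arbitrarily small power of $1/\varepsilon$.

### 4.1 Local coordinates and programs

We first separate the concave directions $X$ of a level surface from its convex directions $W$. The proof of the following lemma is routine calculus and appears in the Appendix.

**Lemma 4** *There are integers $r_-+r_+=r$, an affine map $\Psi:\mathbb R^{r_-}\times\mathbb R^{r_+}\times\mathbb R\to\mathbb R^d$ with $\mathbf z=\Psi(0)>0$, and smooth functions $f$ and $\omega$ near $0\in\mathbb R^{r_-}$, with values in $\mathbb R$ and $\mathbb R^{r_+}$ respectively, such that the following hold.*

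*(i) $f(\lambda)=O(|\lambda|^3)$ and $\omega(0)=0$. The coefficients of $\Psi$ and the Taylor coefficients of $f$ and $\omega$ at 0 are algebraic numbers.*

*(ii) For small $(X,W,Y)$, let $\lambda$ be the small solution of $X=\lambda+\frac12\nabla f(\lambda)$. Then $U(\Psi(X,W,Y))-U(\mathbf z)=\chi_1F$, where*
$$F=Y-2\lambda\cdot X+|\lambda|^2+f(\lambda)+\chi_2|W-\omega(\lambda)|^2\tag{5}$$
*and $\chi_1,\chi_2\in[\frac12,2]$ depend on the point.*

Fix an integer $J\ge7$, and let $K=J^2$ and $D=3J$. Let $\hat f$ and $\hat\omega$ be the Taylor polynomials of degree $D$ of $f$ and $\omega$.

Consider a CNF formula with $\nu$ variables and $\mu=\nu^{O(1)}$ clauses. After padding, $RK$ divides $\nu$. Put $N=2^{\nu/(RK)}$, so that an assignment is a list of $RK$ *digits* from $\{0,\dots,N-1\}$. Set
$$M=2^{2K+6}\mu N,\qquad\rho=N^{-J},\qquad p_i=\rho M^{-i},\qquad\tau=p_K,\qquad\gamma=\tau^2N^{-8}.$$
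Asymptotic notation refers to $\nu\to\infty$. Unless stated otherwise, its constants may depend on $U$, $k$ and $J$. Since $\mu=N^{o(1)}$,
$$\gamma=N^{-2K-2J-8-o(1)}\qquad\text{and}\qquad\rho^D=N^{-3K}=o(\gamma).\tag{6}$$

We describe graphs as *programs*. A program has a fixed number of steps and a finite memory. In each step it guesses a digit and then either aborts or updates its memory. It also adds amounts to the accumulators $X\in\mathbb R^{r_-}$, $W\in\mathbb R^{r_+}$, $Y\in\mathbb R$ and $Z\in\mathbb R^k$. These amounts depend only on the step, the memory and the guess. The accumulators cannot be inspected. An *execution* is a sequence of guesses that does not abort.

**Lemma 5** *Suppose that a program has $\ell=O(\mu)$ steps and $H$ memory states, and that every amount added is $O(\rho)$. Then its executions correspond to the $s$-$t$ paths of a layered acyclic digraph with $O(\ell HN)$ edges and positive costs. The cost of a path is $(\Psi(X,W,Y),\mathbf 1+Z)$, and $C^{max}=1+o(1)$.*

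*Proof.* Use a node for each step and memory state, and an edge for each guess that does not abort. Merge the last layer into $t$. The cost of an edge is $(\mathbf z,\mathbf 1)/\ell$ plus its added amounts, where the amounts for $(X,W,Y)$ are mapped through the linear part of $\Psi$. The claims follow because $\rho\ell=o(1)$. ∎

### 4.2 Reading the slope

A *code* is a number $\xi=\sum_{i=1}^Kp_i\xi_i$ with digits $\xi_i$. We call $i$ the *level* of $\xi_i$. Codes are multiples of $\tau$ in $[0,\rho]$, and different digit strings give different codes. The next program guesses a code digit by digit. It cannot store the code, but it is penalized unless the code is close to $\lambda$.

**Lemma 6** *There is a program, the reader, with $O(1)$ steps and $O(N)$ memory states, that accumulates two numbers $x\in[0,\rho]$ and $y$ in amounts $O(\rho)$. Its guesses at $K$ designated steps are the digits of a code $\xi$, which it is said to display. In every execution,*
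$$y-2\lambda x+\lambda^2\ge N^{-3}(\lambda-\xi)^2\qquad\text{for all }\lambda\in\mathbb R.$$
*Every code $\xi$ is displayed by an execution, called honest, with $(x,y)=(\xi,\xi^2)$.*

*Proof.* The steps are $j=1,\dots,2^K-1$. Step $j=2^{i-1}(2b+1)$ has level $i$ and sign $\sigma_j=(-1)^b$. It guesses a digit $a_j$ and updates a register by $q_j=q_{j-1}+\sigma_ja_j$, where $q_0=0$. Thus $|q_j|\le2^KN$. The displayed digit $\xi_i$ is the first guess of level $i$. Write $\mathrm{avg}_i$ for the average over the steps $j$ of level $i$, and let $\bar a_i=\mathrm{avg}_i\,a_j$.

Let $j$ have level $i$, and let $l<i$. The steps $j^\pm=j\pm2^{l-1}$ have level $l$. Put
$$C_{j,l}=\sigma_j\big(a_{j^+}q_{j^+-1}-a_{j^-}q_{j^-}\big).$$
Each of the two products is known in a single step. Hence the program can accumulate
$$x=\sum_ip_i\bar a_i,\qquad y=\sum_ip_i^2\,\mathrm{avg}_i\,a_j^2+2\sum_{l<i}p_lp_i\,\mathrm{avg}_i\,C_{j,l}.$$
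All amounts are $O(\rho)$, because $Np_1\le\rho$. If $V_i$ is the variance of the guesses of level $i$, then
$$y-x^2=\sum_ip_i^2V_i+2\sum_{l<i}p_lp_i\,\mathrm{avg}_i\big(C_{j,l}-\bar a_la_j\big).\tag{7}$$

Let $s_l$ be the difference between the largest and the smallest guess of level $l$. Call the level *consistent* if $s_l=0$. The steps strictly between $j^-$ and $j^+$, other than $j$, form pairs $j\pm u$. The two steps of a pair have the same level, which is less than $l$, and opposite signs. So if all levels less than $l$ are consistent, then $q_{j^+-1}=q_{j^-}+\sigma_ja_j$. In that case
$$C_{j,l}=a_{j^+}a_j+\sigma_j(a_{j^+}-a_{j^-})q_{j^-},\qquad\text{so}\qquad|C_{j,l}-\bar a_la_j|\le2^{K+1}Ns_l.\tag{8}$$
Without any assumption, $|C_{j,l}-\bar a_la_j|\le2^{K+2}N^2$.

If all levels are consistent, then (7) and (8) give $(x,y)=(\xi,\xi^2)$. These are the honest executions.

Otherwise, let $g$ be the least inconsistent level. Then $V_g\ge2^{-K}s_g^2$ and $s_g\ge1$. We split the second sum of (7), including its factor 2, according to $l$, and use $\sum_{i>g}p_i\le2p_g/M$.

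* The terms with $l<g$ vanish by (8).
* The terms with $l=g$ have total absolute value at most $2^{K+3}(N/M)s_gp_g^2$, again by (8).
* The terms with $l>g$ have total absolute value at most $2^{K+4}(N/M)^2p_g^2$.

Since $N/M\le2^{-2K-6}$, we get $y-x^2\ge2^{-K-1}p_g^2$. On the other hand, $|x-\xi|\le2Np_g$.

Thus $y-x^2\ge(x-\xi)^2/(2^{K+3}N^2)$ in every execution. Adding $(x-\lambda)^2$ gives
$$y-2\lambda x+\lambda^2\ge\frac{(\lambda-\xi)^2}{2^{K+4}N^2},$$
which proves the claim for large $N$. ∎

A *read* consists of $r_-$ readers in succession, one for each coordinate of $X$. It displays a vector of codes. Let $\Gamma=O(\mu)$ be the total number of reads in the program constructed below. Each reader adds $x/\Gamma$ to its coordinate of $X$ and $y/\Gamma$ to $Y$.

Denote the totals of these contributions by $X^0$ and $Y^0$. Then $X^0=O(\rho)$. For any vector $\lambda$, Lemma 6 and $\Gamma\le N$ give
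$$Y^0-2\lambda\cdot X^0+|\lambda|^2\ge N^{-4}\delta^2,\tag{9}$$
where $\delta$ is the largest distance from $\lambda$ to a displayed vector. If $r_-=0$, the reads and the fragment of Section 4.3 are omitted, and $\delta=0$.

### 4.3 Following the level surface

Inequality (9) accounts for the quadratic part of (5). We must also cancel $f(\lambda)$. Evaluating $\hat f$ directly from the displayed digits is not enough: the error would be linear in $\delta$, while the penalty (9) is quadratic. Instead we evaluate the tangent function
$$T(\xi,\lambda)=\hat f(\xi)+\nabla\hat f(\xi)\cdot(\lambda-\xi),$$
one level at a time. The Hessian of $\hat f$ vanishes at 0, so
$$T(\xi,\lambda)=\hat f(\lambda)+O(\rho|\xi-\lambda|^2)\qquad\text{for }\xi,\lambda=O(\rho).\tag{10}$$

**Lemma 7** *There is a program fragment that performs $O(1)$ reads and retains at most $D+r_-$ digits at a time. Besides the contributions of its reads, it adds $O(1)$ amounts of size $O(\rho)$, whose totals $X^1,W^1,Y^1$ satisfy the following.*

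*(i) If all its reads display $\xi$, then $W^1=\hat\omega(\xi)$, and $2\lambda\cdot X^1-Y^1=T(\xi,\lambda)$ for all $\lambda$.*

*(ii) If $\lambda=O(\rho)$ and all its reads display vectors within distance $\delta$ of $\lambda$, then*
$$2\lambda\cdot X^1-Y^1=\hat f(\lambda)+O(\rho N^2\delta^2).$$

*Proof.* Write a vector of codes as $\xi=u_1+\dots+u_K$, where $u_i$ is $p_i$ times the vector of its level-$i$ digits. Let $\xi^{(i)}=u_1+\dots+u_i$. Since $T(0,\lambda)=0$,
$$T(\xi,\lambda)=\sum_{i=1}^KT_i,\qquad T_i=T(\xi^{(i)},\lambda)-T(\xi^{(i-1)},\lambda).$$
Each $T_i$ is a fixed polynomial in the coordinates of $u_1,\dots,u_i$ and $\lambda$. Each of its monomials has total degree between 3 and $D$, has degree at most one in $\lambda$, and contains a coordinate of $u_i$.

For each $i$, the fragment performs a read and retains $u_i$. It uses *this same* $u_i$ in all monomials of $T_i$. For each monomial it then performs a fresh read, from which it retains the at most $D$ digits of smaller level that the monomial needs. A monomial $\alpha(u)$ without $\lambda$ adds $-\alpha(u)$ to $Y$. A monomial $\alpha(u)\lambda_c$ adds $\alpha(u)/2$ to $X_c$. Thus $2\lambda\cdot X^1-Y^1$ is the sum of the computed values of the $T_i$.

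Finally, each monomial of $\hat\omega(u_1+\dots+u_K)$ is evaluated from a fresh read and added to $W$. Part (i) and the bounds on memory and amounts follow.

For (ii), if all reads agree, use (i) and (10). Otherwise, let $g$ be the least level at which two reads differ. Their vectors are at distance at least $p_g-2Np_g/M\ge p_g/2$, so $p_g\le4\delta$. Fix one displayed vector $\xi$. The terms $T_i$ with $i<g$ are computed exactly as for $\xi$. Their sum is $T(\xi^{(g-1)},\lambda)$. Since $|\xi^{(g-1)}-\lambda|=O(N\delta)$, this equals $\hat f(\lambda)+O(\rho N^2\delta^2)$ by (10).

Now let $i\ge g$, and let $u_i'$ be the retained vector. In each monomial of $T_i$, replace the variables of levels less than $i$ by those of $\xi$. Each variable changes by at most $Np_g$. The monomial has an unchanged factor from $u_i'$, of size at most $Np_g$, and at least two further factors, all of size $O(\rho)$. Its value therefore changes by $O(\rho N^2p_g^2)=O(\rho N^2\delta^2)$.

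After the replacement, the monomials sum to
$$T(\xi^{(i-1)}+u_i',\lambda)-T(\xi^{(i-1)},\lambda).$$
Both first arguments are within $O(N\delta)$ of $\lambda$. By (10), this difference is $O(\rho N^2\delta^2)$. Summing over $i$ proves (ii). ∎

### 4.4 The reduction

We distribute the $RK$ digits of an assignment as follows. The first $r_-K$ form a vector of codes. The others are called *checked*. There are $K$ checked digits for each coordinate of $W$, and $2K$ for each coordinate of $Z$.

The program runs the fragment of Lemma 7, followed by passes $0,1,\dots,\mu$. Pass $j$ guesses a value $a_\iota^j$ for every checked digit $\iota$. For $j\ge1$, it also performs a read, so that it sees a complete assignment, one digit at a time. It aborts unless this assignment satisfies clause $j$. One bit of memory suffices for this test.

Define
$$S_\iota=\sum_{j=1}^\mu\big(a_\iota^j-a_\iota^0\big),\qquad B=\sum_\iota\sum_{j=1}^\mu\big((a_\iota^j)^2-(a_\iota^0)^2\big).$$
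These are sums of functions of single guesses, with $|S_\iota|<M$ and $|B|\le N^3$. If all $S_\iota$ vanish, then
$$B=\sum_{\iota,j}(a_\iota^j-a_\iota^0)^2.\tag{11}$$

Index the checked digits of $W_b$ by $(b,i)$, and those of $Z_c$ by $[c,i]$. The passes accumulate
$$W_b^0=\rho\sum_{i=1}^KM^{-i}S_{(b,i)},\qquad Z_c=\rho^2\sum_{i=1}^{2K}M^{-i}S_{[c,i]},$$
and they add $\gamma B-\sum_cZ_c$ to $Y$. Note that $W_b^0\in\tau\mathbb Z$ and $Z_c\in\tau^2\mathbb Z$. Since $|S_\iota|<M$, each of these numbers vanishes only if all of its $S_\iota$ do. The final totals are
$$X=X^0+X^1,\qquad W=W^0+W^1,\qquad Y=Y^0+Y^1+\gamma B-\sum_cZ_c.$$

The program has $O(\mu)$ steps and $O(N^{D+r+1})$ memory states, and all amounts are $O(\rho)$. In every execution the totals are $o(1)$, so Lemma 4 applies. Moreover $X=O(\rho)$, and hence $\lambda=O(\rho)$.

**Lemma 8** *If the formula is satisfiable, some execution has $Z=0$ and $F=o(\gamma)$. Conversely, for large $\nu$, if an execution has $F\le\gamma/2$ and $Z_c<\tau^2$ for all $c$, then the assignment seen in pass 1 satisfies the formula.*

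*Proof.* Given a satisfying assignment, guess its checked digits in every pass. Let all reads honestly display its vector $\xi$. Then $W^0$, $Z$ and $B$ vanish. By Lemma 7(i), $X=\xi+\frac12\nabla\hat f(\xi)$, so $\lambda=\xi+O(\rho^D)$. Equation (5) becomes
$$F=|\lambda-\xi|^2+f(\lambda)-T(\xi,\lambda)+\chi_2|\hat\omega(\xi)-\omega(\lambda)|^2=O(\rho^D),$$
which is $o(\gamma)$ by (6).

For the converse, note that $Z_c<\tau^2$ implies $Z_c\le0$. Let $\delta$ be as in (9). Substitute (9) and Lemma 7(ii) into (5). Since $\rho N^2\le N^{-5}$ and $f(\lambda)-\hat f(\lambda)=o(\gamma)$, we obtain
$$\tfrac12N^{-4}\delta^2+\tfrac12|W-\omega(\lambda)|^2+\sum_c|Z_c|+\gamma B\le F+o(\gamma)<\gamma.\tag{12}$$
As $|B|\le N^3$, each of the first three terms is at most $2\tau^2N^{-5}$. We use these three bounds in turn.

First, $\delta=o(\tau)$. Distinct codes are at least $\tau$ apart, so all reads display the same vector $\xi$.

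Second, Lemma 7(i) now gives $W^1=\hat\omega(\xi)=\omega(\lambda)+o(\tau)$. Hence $W^0=o(\tau)$, which forces $W^0=0$.

Third, $Z=o(\tau^2)$, which forces $Z=0$.

All $S_\iota$ therefore vanish. By (12), $B<1$. By (11), all passes guess the same checked digits. Thus all clauses were tested on the same assignment. ∎

**Theorem 2** *Assume SETH. Let $U$ be a non-constant rational posynomial of curvature rank $r$, let $k\ge0$, and let $0<\alpha\le r/2+k$. No algorithm computes $\varepsilon$-solutions of $\mathrm{NASP}(U,k)$ in time $|I|^{O(1)}\varepsilon^{-(r/2+k-\alpha)}$. This holds even on layered acyclic digraphs with $C^{max}=1+o(1)$.*

*Proof.* Apply Lemma 5 to the program above, set every budget to 1, and let $\varepsilon=\gamma/N$. The budget attributes are rational. The other edge costs involve finitely many fixed algebraic constants. We round them to rationals of $O(\log N)$ bits, with error at most $\gamma/N$. This changes the utility of each path by $O(\mu\gamma/N)=o(\gamma)$. For large $\nu$, the instance can be written down in time $N^{3J+r+3}$.

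Suppose that the formula is satisfiable. By Lemma 8, some feasible path has utility $U(\mathbf z)+o(\gamma)$. An $\varepsilon$-solution then has utility at most $U(\mathbf z)+o(\gamma)$, so $F\le\gamma/2$ by Lemma 4. It also has $Z_c\le\varepsilon<\tau^2$ for all $c$. By Lemma 8, it exhibits a satisfying assignment. We can therefore decide satisfiability by running the supposed algorithm and testing the assignment in its output.

By (6), $1/\varepsilon\le N^{2K+2J+10}$. The total time is at most
$$N^{O(J)+(2K+2J+10)(R/2-\alpha)}=N^{(R-2\alpha)J^2+O(J)}.$$
Here the constants in $O(J)$ depend only on $r$, $k$ and the supposed algorithm. For a sufficiently large fixed $J$, the time is at most $N^{(R-\alpha)K}=2^{(1-\alpha/R)\nu}$. The saving $\alpha/R$ does not depend on the clause width, which contradicts SETH. ∎

Together, Corollary 1 and Theorem 2 determine the exponent.

**Corollary 2** *Assume SETH. For every nondegenerate rational posynomial $U$ in $d$ variables and every $k\ge0$, the accuracy exponent of $\mathrm{NASP}(U,k)$ is exactly $(d-1)/2+k$.*

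## 5 Applications

In this section, as in [18] and Table 1, $d\ge2$ is the total number of attributes.

### 5.1 Utilities with One Arbitrary Attribute

Theorem 2 of [18] treats utilities of the form
$$\mathcal U(\mathbf x)=\sum_j\mathcal G_j(x_d)\prod_{i<d}x_i^{\beta_{ji}},$$
where $\beta_{ji}\ge0$ and the functions $\mathcal G_j$ are non-negative and non-decreasing.

**Corollary 3** *If the degrees $\sum_i\beta_{ji}$ are bounded, such a utility can be minimized within a factor $1+\varepsilon$ in time $\tilde O(m(n/\varepsilon)^{d/2})$. Under SETH, some fixed utility of this form has accuracy exponent exactly $d/2$.*

*Proof.* Apply Theorem 1 with $d-1$ utility attributes and one budget attribute. Return the walk of $\Pi_t$ that minimizes $\mathcal U$. If $P$ is optimal, fixing $x_d=c_d(P)$ turns $\mathcal U$ into a posynomial $U$. Some $Q\in\Pi_t$ has $U(Q)\le(1+\varepsilon)U(P)$ and $c_d(Q)\le c_d(P)$. Hence $\mathcal U(Q)\le U(Q)\le(1+\varepsilon)\,\mathcal U(P)$.

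For the lower bound, take $\mathcal U=\mathcal G(x_d)\,x_1\cdots x_{d-1}$, where $\mathcal G(x)=1$ for $x\le1$ and $\mathcal G(x)=2$ otherwise. Use the instances of Theorem 2 for the product $x_1\cdots x_{d-1}$, which has curvature rank $d-2$, with $k=1$. The products of any two paths agree within a factor $1+o(1)$. So if a feasible path exists, every $(1+\varepsilon)$-approximation for $\mathcal U$ meets the budget and is an $\varepsilon$-solution. ∎

### 5.2 Multiple Constrained Optimal Paths

Minimizing one attribute under budgets on the other $d-1$ is the case $U(x_1)=x_1$, $k=d-1$ of Corollary 2. Here the reduction uses only checksums, and it is a direct extension of the case $d=2$ covered by [1].

**Corollary 4** *Under SETH, the multiple constrained optimal path problem with $d$ attributes has accuracy exponent exactly $d-1$, even when all budgets may be exceeded by a factor $1+\varepsilon$.*

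### 5.3 QoS-aware Multicommodity Flow

The flow algorithm of [18] repeatedly minimizes a utility of the form
$$\frac{x_1+\phi\,\mathrm h(x_2/\delta)}{\mathrm v(x_2/\delta)}.$$
Here $x_1$ is a dual length, $x_2$ is the QoS weight, $\phi$ and $\delta$ are positive numbers, and $\mathrm h$ and $\mathrm v$ are the consumption and profit functions.

Suppose that the QoS weights are positive and that $\mathrm h$ and $1/\mathrm v$ are posynomials of bounded degree. Then this utility is also a posynomial of bounded degree. By Corollary 1, an oracle call takes time $O((m+n\log n)\,\varepsilon^{-1}\log(nC_1)\log(nC_2))$, compared with $O(n^2m\,\varepsilon^{-1}\log(nC_1))$ in [18].

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path", *ACM Transactions on Algorithms* 18:1 (2022).

[2] H. Ackermann, A. Newman, H. Röglin, and B. Vöcking, "Decision-Making Based on Approximate and Smoothed Pareto Curves", *Theoretical Computer Science* 378 (2007).

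[3] M. Akian, S. Gaubert, and A. Lakhoua, "The Max-Plus Finite Element Method for Solving Deterministic Optimal Control Problems: Basic Properties and Convergence Analysis", *SIAM Journal on Control and Optimization* 47 (2008).

[4] V. Ashvinkumar, "A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs", arXiv:2610.18337, 2026.

[5] E. M. Bronshteyn and L. D. Ivanov, "The Approximation of Convex Sets by Polyhedra", *Siberian Mathematical Journal* 16 (1975).

[6] P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan, 1983.

[7] T. M. Chan, "Faster Core-Set Constructions and Data-Stream Algorithms in Fixed Dimensions", *Computational Geometry* 35 (2006).

[8] I. Diakonikolas and M. Yannakakis, "Succinct Approximate Convex Pareto Curves", in *Proc. SODA 2008*.

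[9] R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries", *Journal of Approximation Theory* 10 (1974).

[10] S. Gabriel and D. Bernstein, "The Traffic Equilibrium Problem with Nonadditive Path Costs", *Transportation Science* 31:4 (1997).

[11] K. Gajjar and J. Radhakrishnan, "Parametric Shortest Paths in Planar Graphs", in *Proc. FOCS 2019*; arXiv:1811.05115.

[12] R. Impagliazzo and R. Paturi, "On the Complexity of k-SAT", *Journal of Computer and System Sciences* 62 (2001).

[13] S. Mittal and A. S. Schulz, "A General Framework for Designing Approximation Schemes for Combinatorial Optimization Problems with Many Objectives Combined into One", *Operations Research* 61 (2013).

[14] K. Mulmuley and P. Shah, "A Lower Bound for the Shortest Path Problem", *Journal of Computer and System Sciences* 63 (2001).

[15] E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic Shortest Paths Via Quasi-convex Maximization", in *Proc. ESA 2006*, LNCS Vol. 4168.

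[16] C. Papadimitriou and M. Yannakakis, "On the Approximability of Trade-offs and Optimal Access of Web Sources", in *Proc. FOCS 2000*.

[17] G. Rote, "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions", *Computing* 48 (1992).

[18] G. Tsaggouris and C. Zaroliagis, "Improved FPTAS for Multiobjective Shortest Paths with Applications", Technical Report TR 2005/07/03, Computer Technology Institute, Patras, 2005.

[19] G. Xue, W. Zhang, J. Tang, and K. Thulasiraman, "Polynomial Time Approximation Algorithms for Multi-Constrained QoS Routing", *IEEE/ACM Transactions on Networking* 16 (2008).

## A Appendix

### A.1 Proof of Lemma 4

The maximum rank $r$ is attained on an open set, and hence at a rational point $\mathbf z>0$. Choose $r$ vectors orthogonal to $\nabla U(\mathbf z)$ on which the Hessian form is diagonal, with $r_-$ entries equal to $-2$ and $r_+$ entries equal to $2$. Choose one more vector whose inner product with $\nabla U(\mathbf z)$ is 1. Let $\Psi(X,W,Y)$ be $\mathbf z$ plus the combination of these vectors with coefficients $X,W,Y$.

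By the implicit function theorem, near the origin the equation $U\circ\Psi=U(\mathbf z)$ describes a smooth graph $Y=-\varphi(X,W)$, where
$$\varphi(X,W)=-|X|^2+|W|^2+O(|X|^3+|W|^3).$$
The derivative of $U\circ\Psi$ with respect to $Y$ is close to 1 there. The mean value theorem gives
$$U\circ\Psi-U(\mathbf z)=\chi_1(Y+\varphi),\qquad\chi_1\in[\tfrac12,2].$$

A second application of the implicit function theorem solves $\nabla_W\varphi=0$ by a smooth function $W^*(X)=O(|X|^2)$. Put
$$\psi(X)=\varphi(X,W^*(X))=-|X|^2+O(|X|^3).$$
Taylor's theorem in $W$ gives
$$\varphi(X,W)=\psi(X)+\chi_2|W-W^*(X)|^2,\qquad\chi_2\in[\tfrac12,2].$$

The map $X\mapsto\lambda=-\frac12\nabla\psi(X)=X+O(|X|^2)$ has a smooth local inverse $X(\lambda)$. Define
$$f(\lambda)=\psi(X(\lambda))+2\lambda\cdot X(\lambda)-|\lambda|^2,\qquad\omega(\lambda)=W^*(X(\lambda)).$$
Then $\omega(0)=0$ and $f(\lambda)=-|X(\lambda)-\lambda|^2+O(|\lambda|^3)=O(|\lambda|^3)$. Differentiating and using $\nabla\psi(X(\lambda))=-2\lambda$ gives $\nabla f(\lambda)=2X(\lambda)-2\lambda$. This is the stated relation between $X$ and $\lambda$. Substituting $\psi=f-2\lambda\cdot X+|\lambda|^2$ into $Y+\varphi$ yields (5).

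Finally, all derivatives of a rational posynomial at a positive rational point are algebraic. The coefficients of $\Psi$ and the Taylor coefficients of $f$ and $\omega$ can be obtained from them by field operations and square roots, so they are algebraic as well. ∎
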